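\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\def\x{\mathbf{x}}
\def\y{\mathbf{y}}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\post{\pi_{\mathcal D}}
\DeclareMathOperator{\var}{var}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\title{A Short Proof of the Variance Bounds for Pseudo-marginal MCMC in
Doubly-intractable Graphical Models by Comparison with a Geometric Series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Exact MCMC for a doubly-intractable graphical model can be based on an unbiased
estimate of the $n$-th inverse power of its normalizing constant, where $n$ is
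the sample size. \citet{chen2026} obtain one by randomly truncating a power
series, and their main theorem bounds the two components of its variance. The
existing proof estimates the diagonal and cross terms of each component
separately. We give a short proof with no cross terms. It compares the estimator
with a randomly truncated geometric series, whose second moment solves one linear
equation. This yields finite variance for every $n$, under a weaker condition
that is also necessary. It yields the published bounds exactly as stated for
$n\le5$. For every $n\ge6$ the published statement is false, and the same proof
gives it with an explicit correction factor. A direct proof of the companion
theorem on the noisy sampler is included as well.
\end{abstract}

\section{INTRODUCTION}
Many undirected graphical models, the Ising model among them, have a density
$f(\x;\theta)/z(\theta)$ in which $f$ is easy to evaluate and $z(\theta)$ is not.
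The likelihood of $n$ independent observations then contains the unknown factor
$[z(\theta)]^{-n}$. Pseudo-marginal MCMC \citep{andrieu2009} replaces this factor
by an unbiased estimate, whose variance governs how useful the sampler is.

\citet{chen2026} build such an estimate from a power series with random terms,
stopped at an independent time $R\sim\text{Geometric}(p)$. Call the stopped sum
$T$. Its definition is recalled in Section~\ref{sec:background}, along with two
parameters $0\le\alpha\le\beta$ that measure the size of its terms. Their
Theorem~1 asserts that if
\begin{equation}\label{eq:hyp}
\alpha<\frac1{2e},\qquad \beta<\frac1{4e},\qquad 0<p<1-4e^2\beta^2,
\end{equation}
then
\begin{align}
\var[\E(T\mid R)]&\le\frac{1}{(1-2e\alpha)^2}\,
   \frac{4e^2\alpha^2p}{1-p-4e^2\alpha^2},\label{eq:old1}\\
\E[\var(T\mid R)]&\le\frac{1+4e\beta}{1-4e\beta}\,
   \frac{1-p}{1-p-4e^2\beta^2},\label{eq:old2}
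\end{align}
and hence $\var(T)<\infty$. The purpose of this article is to simplify the proof
of this theorem. One correction cannot be avoided: the right-hand sides do not
involve $n$, and for $n\ge6$ the first inequality can fail. We prove the theorem
unchanged for every sample size at which it is true, and a corrected form for all
the others.

\subsection{Related Works on Variance and Perturbation Bounds}
{\bf Randomly truncated series:} General sum estimators are studied by
\citet{mcleish2011} and \citet{rhee2015}, who give series formulas for their
second moments. \citet{lyne2015} apply them to doubly-intractable posteriors. The
closest analysis to ours is that of \citet[Propositions 4 and 7]{chopin2024}, who
treat Taylor series with bounded coefficients. They write each variance component
as a diagonal sum plus a sum of cross terms. \citet{chen2026} follow this route
with the coefficient bound $(2e)^k$. Their proof estimates four series, including
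a double sum and a triple sum. The inequalities in our Theorem~\ref{thm:variance}
are those of \citet{chopin2024} after a rescaling of the coefficients, so our
contribution there is the proof.

\medskip\noindent
{\bf Noisy MCMC:} \citet{mitrophanov2005} bounds the effect of perturbing a
uniformly ergodic kernel, and \citet{alquier2016} apply his bound to estimated
acceptance ratios. Theorem~2 of \citet{chen2026} is derived from the latter work.
Our treatment of it in Section~\ref{sec:noisy} uses the same classical ideas,
written out so that no outside result is needed.

\subsection{Key Intuition Behind the Proof}
Consider the simplest series to which random truncation applies, $\sum_k x^k$
with a known $x\ge0$. Its sum estimator is
\begin{equation}\label{eq:G}
G_x=\sum_{k=0}^R\Big(\frac{x}{1-p}\Big)^k .
\end{equation}
The right-hand side of \eqref{eq:old1} is exactly $\var(G_{2e\alpha})$, and that
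of \eqref{eq:old2} is at least $\E(G_{2e\beta}^2)$. This suggests comparing random
variables before taking any expectation over $R$. When the coefficients are at
most $(2e)^k$, the increments of $\E(T\mid R)$, as a function of $R$, are
dominated by those of $G_{2e\alpha}$, and the conditional $L^2$ norm of $T$ is
dominated by $G_{2e\beta}$. Both facts are the triangle inequality. Only the
moments of $G_x$ remain, and these follow from the memoryless property of $R$.

The tools are standard. In particular, computing moments from a distributional
fixed-point equation is familiar from the theory of perpetuities
\citep{vervaat1979}, of which $G_x$ is an example.

\subsection{Summary of Contributions}
\begin{enumerate}
\item We derive both variance bounds from a single comparison with $G_x$, without
computing or estimating any covariance.
\item We show that the published theorem holds as stated if and only if $n\le5$.
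For larger $n$ we supply a correction factor, which for \eqref{eq:old1} is optimal
to within a factor $en$.
\item We show, for every $n$, that $T$ has finite variance if and only if
$p<1-\beta^2$.
\item We give a self-contained proof of the $O(N^{-1/2})$ bound for the noisy
sampler, and make explicit a positivity condition used for its ergodicity claim.
\end{enumerate}

\section{BACKGROUND}\label{sec:background}
\subsection{Importance Sampling from the Independence Model}
In a pairwise exponential family graphical model on $d$ variables, $\theta$ is a
symmetric $d\times d$ matrix and
\[
f(\x;\theta)=\exp\Big\{\sum_j\theta_{jj}\,t(x_j)
   +\sum_{j\ne k}\theta_{jk}\,t(x_j,x_k)\Big\}.
\]
The Ising model has $x_j\in\{0,1\}$, $t(x_j)=x_j$ and $t(x_j,x_k)=x_jx_k$. At
$\phi=\mathrm{diag}(\theta)$ the coordinates are independent, so $z(\phi)$ is
available and sampling is easy. With $\y_1,\dots,\y_N$ drawn independently from
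the model at $\phi$, put
\[
\widetilde T=\widetilde T(\theta)
 =\frac1N\sum_{i=1}^N\frac{f(\y_i;\theta)}{f(\y_i;\phi)} .
\]
Its mean is $\mu=\mu(\theta)=z(\theta)/z(\phi)$. We denote its variance by
$\sigma_Z^2$ and assume that it is finite.

\subsection{The Sum Estimator}
Fix a tuning constant $\nu$ and $p\in(0,1)$, and write
\[
a=1-\nu\mu,\qquad \alpha=|a|,\qquad \beta=(\alpha^2+\nu^2\sigma_Z^2)^{1/2},\qquad
s=1-p,\qquad \gamma_k=\binom{n+k-1}{k}.
\]
For $\alpha<1$ the binomial series gives $(\nu\mu)^{-n}=\sum_{k\ge0}\gamma_ka^k$.
Let $U_0=1$ and $U_k=\prod_{j=1}^k(1-\nu\widetilde T_j)$, where the
$\widetilde T_j$ are independent copies of $\widetilde T$. By independence,
\begin{equation}\label{eq:U}
\E(U_k)=a^k,\qquad \E(U_k^2)=\beta^{2k}.
\end{equation}
Let $R$ be independent of these variables, with $\P(R\ge k)=s^k$ for
$k=0,1,\dots$. The estimator of \citet{chen2026} is
\begin{equation}\label{eq:T}
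T=\sum_{k=0}^R\frac{\gamma_k}{s^k}\,U_k .
\end{equation}
If $\beta<1$, then $\sum_k\gamma_k\E|U_k|\le(1-\beta)^{-n}$, so Fubini's theorem
gives $\E(T)=(\nu\mu)^{-n}$. Thus $[\nu/z(\phi)]^nT$ is unbiased for
$[z(\theta)]^{-n}$.

\section{VARIANCE OF THE UNBIASED ESTIMATOR}
\subsection{The Main Bound}
We state the result for an arbitrary geometric bound on the coefficients, since
the proof is no longer in that generality. Proofs are collected in Supplementary
Section~\ref{sec:proofs}.

\begin{theorem}\label{thm:variance}
Let $c,L>0$ satisfy $\gamma_k\le cL^k$ for all $k\ge0$, and let
$0<p<1-L^2\beta^2$. Then
\begin{align}
\var[\E(T\mid R)]&\le c^2\var(G_{L\alpha})
 =\frac{c^2}{(1-L\alpha)^2}\,\frac{L^2\alpha^2p}{1-p-L^2\alpha^2},
 \label{eq:new1}\\
\E[\var(T\mid R)]\le\E(T^2)&\le c^2\,\E(G_{L\beta}^2)
 =c^2\,\frac{1+L\beta}{1-L\beta}\,\frac{1-p}{1-p-L^2\beta^2}.
 \label{eq:new2}
\end{align}
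In particular, $T$ has finite variance.
\end{theorem}

The proof uses nothing about the $U_k$ beyond \eqref{eq:U} and their independence
from $R$. It therefore also covers the variant of $T$ in which fresh copies of
$\widetilde T$ are drawn for each $k$. The choice $L=2e$ gives the theorem of
\citet{chen2026}.

\begin{corollary}\label{cor:source}
Let $c_n=\max_{k\ge0}\gamma_k/(2e)^k$. Then $c_n$ is finite for every $n$, and
$c_n=1$ for $n\le5$. Under \eqref{eq:hyp}, the bounds \eqref{eq:old1} and
\eqref{eq:old2} hold with their right-hand sides multiplied by $c_n^2$, and
$\var(T)<\infty$.
\end{corollary}

\subsection{Dependence on $n$}
The published proof uses $\gamma_k\le(2e)^k$. Since $\gamma_1=n$ and
$2e\approx5.44$, this fails for $n\ge6$. The next result shows that no other proof
could remove the dependence on $n$.

\begin{proposition}\label{prop:necessary}
Consider the Ising model with $d\ge2$.
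\begin{enumerate}
\item Let $n\ge6$. Suppose that \eqref{eq:old1}, with its right-hand side
multiplied by $b_n$, holds whenever \eqref{eq:hyp} does. Then
\[
b_n\ge\max\Big\{\frac{n^2}{4e^2},\ \frac{c_n^2}{en}\Big\}>1 .
\]
\item There are $\theta$, $\nu$, $N$ and $p$ satisfying \eqref{eq:hyp} for which
\eqref{eq:old2} fails for all large $n$.
\end{enumerate}
\end{proposition}

For a concrete case, take $n=6$, a diagonal $\theta$, $\nu=0.99$ and $p=1/2$, so
that $\alpha=\beta=0.01$. The left-hand side of \eqref{eq:old1} is at least
$0.0036$, by \eqref{eq:lower} below with $k=1$. The right-hand side is less than
$0.0034$.

One may instead keep the form of the bounds and change the constant $2e$. Since
$\gamma_k\le n^k$, Theorem~\ref{thm:variance} applies with $c=1$ and $L=n$ whenever
$p<1-n^2\beta^2$. For example, $\beta\le1/(2n)$ and $p\le1/2$ give $\E(T^2)\le6$
for every $n$.

\subsection{The Exact Condition for Finite Variance}
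The coefficients $\gamma_k$ grow only polynomially in $k$, so any $L>1$ is
available in Theorem~\ref{thm:variance}. This identifies the full range of $p$
for which the variance is finite.

\begin{corollary}\label{cor:sharp}
For every $n\ge1$ and $p\in(0,1)$, we have $\E(T^2)<\infty$ if and only if
$p<1-\beta^2$.
\end{corollary}

Thus the thresholds $1/(2e)$ and $1/(4e)$ in \eqref{eq:hyp} play no role in
finiteness. The sufficiency of $p<1-\beta^2$ for bounded coefficients, which here
means $n=1$, is due to \citet[Proposition 7]{chopin2024}.

\section{ERROR OF THE NOISY SAMPLER}\label{sec:noisy}
The second theorem of \citet{chen2026} concerns a cheaper, approximate chain, and
is independent of the results above. Let $\Theta$ be the set of symmetric matrices
with entries in $[-B,B]$. Let $\pi$ be a continuous prior density on $\Theta$,
$\post$ the posterior given $n$ observations, and $q$ a proposal density. The
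model is assumed to have bounded support, in the sense that its sufficient
statistics are bounded there. This is automatic for a finite support, or for
continuous statistics on a bounded one. It gives
\[
H=\sup_{\theta\in\Theta}\ \sup_{\y}\
  \Big|\log\frac{f(\y;\theta)}{f(\y;\phi)}\Big|<\infty .
\]
For the Ising model, $H\le Bd^2$.

The Metropolis--Hastings kernel $P$ accepts a proposal $\theta'$ with probability
$\min\{1,R_{MH}\}$. The noisy kernel $\hat P_N$ replaces $\mu(\theta)$ and
$\mu(\theta')$ in $R_{MH}$ by fresh estimates, and so accepts with probability
$\min\{1,R_{MH}\,e^{D}\}$. Here
\[
R_{MH}=\frac{\post(\theta')\,q(\theta\mid\theta')}{\post(\theta)\,q(\theta'\mid\theta)},
\qquad
D=n\log\frac{\widetilde T(\theta)}{\mu(\theta)}
 -n\log\frac{\widetilde T(\theta')}{\mu(\theta')}.
\]
Both chains reject proposals outside $\Theta$, and a ratio with zero denominator
is read as $+\infty$. For a signed measure $\lambda$, write
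$\norm{\lambda}=|\lambda|(\Theta)$.

\begin{theorem}\label{thm:noisy}
In this setting:
\begin{enumerate}
\item If $q$ is bounded away from zero on $\Theta\times\Theta$, then there are
$C<\infty$ and $\rho\in(0,1)$ such that
\begin{equation}\label{eq:ue}
\sup_{\theta_0\in\Theta}\norm{\delta_{\theta_0}P^t-\post}\le C\rho^t
\quad\text{for all }t\ge0 .
\end{equation}
\item For any proposal for which \eqref{eq:ue} holds, and all $t,N\ge1$,
\[
\sup_{\theta_0\in\Theta}\norm{\delta_{\theta_0}P^t-\delta_{\theta_0}\hat P_N^t}
 \le\frac{4nCe^{2H}}{(1-\rho)\sqrt N}.
\]
\end{enumerate}
\end{theorem}

The condition in the first part holds for every jointly continuous, positive
proposal, such as a Gaussian random walk. The statement in \citet{chen2026}
mentions only continuity, but its proof appeals to Theorem~3.2 of
\citet{alquier2016}, which assumes positive lower bounds on both $q$ and $\pi$.
Continuity alone is not enough. Take a uniform prior and an independence proposal
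with a continuous density supported in $\{\theta_{11}\ge0\}$. A chain started in
this set never leaves it, although the complement has positive posterior mass.

\section{CONCLUSIONS}
The variance bounds for the estimator of \citet{chen2026} come from the variance
and the second moment of a randomly truncated geometric series. Seen this way,
they need only two triangle inequalities and one linear equation. The sample size
enters solely through the bound $\gamma_k\le cL^k$, which explains both the
correction for $n\ge6$ and the absence of $n$ from the condition for finite
variance. The proof of Theorem~\ref{thm:variance} applies unchanged to any power
series with $|\gamma_k|\le cL^k$.

\clearpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theHsection}{S.\arabic{section}}
\renewcommand{\theequation}{S.\arabic{equation}}

\section*{SUPPLEMENTARY MATERIAL}
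\section{Proofs}\label{sec:proofs}
Recall that $s=1-p$ and $\P(R\ge k)=s^k$. Write $g_x(r)=\sum_{k=0}^r(x/s)^k$, so
that $G_x=g_x(R)$.

\subsection{Proof of Theorem \ref{thm:variance}}
\emph{Moments of $G_x$.} Let $0\le x<\sqrt s$, which covers $x=L\alpha$ and
$x=L\beta$. The $k$-th term of $G_x=\sum_{k\ge0}(x/s)^k\ind{R\ge k}$ has mean
$x^k$ and $L^2$ norm $(x/\sqrt s)^k$. Hence $\E(G_x)=1/(1-x)$, and $M=\E(G_x^2)$
is finite.

If $R=0$, then $G_x-1=0$. Given $R\ge1$, an event of probability $s$, we have
$G_x-1=(x/s)\,g_x(R-1)$, and $R-1$ has the original law of $R$. Therefore
\[
\frac{x^2}{s}\,M=\E[(G_x-1)^2]=M-\frac{1+x}{1-x}.
\]
Solving for $M$, and then subtracting $(1-x)^{-2}$, gives
\[
\E(G_x^2)=\frac{1+x}{1-x}\,\frac{s}{s-x^2},\qquad
\var(G_x)=\frac{1}{(1-x)^2}\,\frac{x^2p}{s-x^2}.
\]

\noindent\emph{Comparison.} By \eqref{eq:U} and the triangle inequality in $L^2$,
\[
[\E(T^2\mid R=r)]^{1/2}\le\sum_{k=0}^r\gamma_k(\beta/s)^k\le c\,g_{L\beta}(r).
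\]
Squaring and averaging over $R$ proves \eqref{eq:new2}. Next, let
$m(r)=\E(T\mid R=r)=\sum_{k=0}^r\gamma_k(a/s)^k$. Its $k$-th term is at most
$c(L\alpha/s)^k$ in absolute value, so
\[
|m(r)-m(r')|\le c\,|g_{L\alpha}(r)-g_{L\alpha}(r')|\qquad\text{for all }r,r'.
\]
This proves \eqref{eq:new1}, because
$\var[h(R)]=\frac12\E[\{h(R)-h(R')\}^2]$ for any square-integrable $h(R)$ and an
independent copy $R'$ of $R$. \qed

\subsection{Proof of Corollary \ref{cor:source}}
We have $\gamma_0=1$ and $\gamma_k/\gamma_{k-1}=(n+k-1)/k$. This ratio is below
$2$ for $k\ge n$, so the maximum defining $c_n$ is attained at some $k<n$. The
ratio never exceeds $n$, so $\gamma_k\le n^k$, and $c_n=1$ when $n\le5<2e$. Now
apply Theorem~\ref{thm:variance} with $c=c_n$ and $L=2e$, and use
$(1+2e\beta)/(1-2e\beta)\le(1+4e\beta)/(1-4e\beta)$. \qed

\subsection{Proof of Proposition \ref{prop:necessary}}
For the first part, take $\theta$ diagonal and $\nu=1-\alpha$ with $\alpha>0$.
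Then $\widetilde T=\mu=1$, $\beta=a=\alpha$, and
$\E(T\mid R)=\sum_k\gamma_k(\alpha/s)^k\ind{R\ge k}$. Indicators of nested events
have nonnegative covariances, so the variance of the sum is at least that of any
one term. For every $k\ge1$ this gives
\begin{equation}\label{eq:lower}
\var[\E(T\mid R)]\ge\gamma_k^2(\alpha^2/s)^k(1-s^k)\ge p\,\gamma_k^2(\alpha^2/s)^k .
\end{equation}
Fix $u\in(0,1)$ and choose $\alpha$ so that $4e^2\alpha^2=us$. Then \eqref{eq:hyp}
holds for all $s\le1/4$, and the right-hand side of \eqref{eq:old1} equals
$(1-\sqrt{us})^{-2}\,pu/(1-u)$. Dividing \eqref{eq:lower} by this quantity and
letting $s\to0$, we obtain
\[
b_n\ge\Big[\frac{\gamma_k}{(2e)^k}\Big]^2u^{k-1}(1-u).
\]
Taking $k=1$ and $u\to0$ gives $b_n\ge n^2/(4e^2)>1$. Since $c_n>1$, the maximum
defining $c_n$ is attained at some $k$ with $1\le k<n$. Taking that $k$ and
$u=1-1/n$, and using $(1-1/n)^{n-1}\ge1/e$, gives $b_n\ge c_n^2/(en)$.

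For the second part, take a non-diagonal $\theta$, so that $\sigma_Z^2>0$. Set
$\nu=1/\mu$ and $p=1/2$. Then $a=0$, and since $\sigma_Z^2$ is proportional to
$1/N$, we may fix $N$ with $0<\beta<1/(4e)$. Thus \eqref{eq:hyp} holds. For $k<l$,
the last factor of $U_l$ has mean zero and is independent of all other factors in
$U_kU_l$, so the $U_k$ are uncorrelated. Keeping only the term $k=1$ of
\eqref{eq:T},
\[
\E[\var(T\mid R)]\ge\P(R\ge1)\,\frac{n^2\beta^2}{s^2}=2n^2\beta^2 .
\]
This tends to infinity with $n$, while the right-hand side of \eqref{eq:old2}
stays fixed. \qed

\subsection{Proof of Corollary \ref{cor:sharp}}
If $\beta^2<s$, choose $L>1$ with $L^2\beta^2<s$. Since
$\gamma_kL^{-k}\le\sum_j\gamma_jL^{-j}=(1-1/L)^{-n}$, Theorem~\ref{thm:variance}
applies with $c=(1-1/L)^{-n}$.

Conversely, let $T_r=\sum_{k=0}^r\gamma_kU_k/s^k$. If
$\E(T^2)=\sum_rps^r\,\E(T_r^2)$ is finite, then $s^r\E(T_r^2)\to0$, and so
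\[
\gamma_r^2(\beta^2/s)^r=s^r\,\E[(T_r-T_{r-1})^2]
 \le2s^r\E(T_r^2)+2s^r\E(T_{r-1}^2)\longrightarrow0 .
\]
As $\gamma_r\ge1$, this forces $\beta^2<s$. \qed

\subsection{Proof of Theorem \ref{thm:noisy}}
The first part is Doeblin's argument. The prior is bounded on $\Theta$, and the
likelihood is bounded above and away from zero, so $\post\le A$ for some finite
$A$. If $q\ge q_0>0$, then for all $\theta,\theta'\in\Theta$ the density of an
accepted move satisfies
\[
q(\theta'\mid\theta)\min\{1,R_{MH}\}
 =\min\Big\{q(\theta'\mid\theta),\
   q(\theta\mid\theta')\frac{\post(\theta')}{\post(\theta)}\Big\}
 \ge\frac{q_0}{A}\,\post(\theta').
\]
Hence $P(\theta,\cdot)=\varepsilon\post+(1-\varepsilon)Q(\theta,\cdot)$ for some
$\varepsilon\in(0,1)$ and some Markov kernel $Q$. It follows that
$\norm{\lambda P}\le(1-\varepsilon)\norm{\lambda}$ whenever $\lambda(\Theta)=0$.
Detailed balance gives $\post P=\post$. Iterating from
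$\lambda=\delta_{\theta_0}-\post$ therefore gives \eqref{eq:ue} with $C=2$ and
$\rho=1-\varepsilon$.

For the second part we work on the log scale, as \citet{chen2026} do. Every
importance weight lies in $[e^{-H},e^H]$, and hence so do $\widetilde T$ and
$\mu$. Thus, for every $\theta\in\Theta$,
\[
\E|\log\widetilde T-\log\mu|\le e^H\,\E|\widetilde T-\mu|\le e^H\sigma_Z
 \le e^{2H}/\sqrt N .
\]
The map $v\mapsto\min\{1,R_{MH}\,e^v\}$ is $1$-Lipschitz whatever the value of
$R_{MH}\in[0,\infty]$. So, for each proposed move, the two acceptance
probabilities differ by at most $\E|D|\le2ne^{2H}/\sqrt N$. Counting both accepted
and rejected moves,
\[
\sup_\theta\norm{\hat P_N(\theta,\cdot)-P(\theta,\cdot)}
 \le\Delta:=4ne^{2H}/\sqrt N .
\]
Finally, we use the telescoping identity that underlies the bound of
\citet{mitrophanov2005}:
\[
\delta_{\theta_0}\hat P_N^t-\delta_{\theta_0}P^t=\sum_{j=0}^{t-1}\lambda_jP^j,
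\qquad \lambda_j=\delta_{\theta_0}\hat P_N^{\,t-1-j}(\hat P_N-P).
\]
Each $\lambda_j$ has total mass zero and norm at most $\Delta$. Hence
$\lambda_jP^j=\int\lambda_j(d\theta)\,(\delta_\theta P^j-\post)$ has norm at most
$\Delta C\rho^j$, by \eqref{eq:ue}. Summing over $j$ gives the bound
$\Delta C/(1-\rho)$. \qed

\end{document}
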